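# Limits of manifold structure in graph regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral embedding of a latent position graph lies near a set of low dimension $s$. It has been suggested that a $\beta$-smooth function of the embedding could therefore be predicted at the rate $n^{-2\beta/(2\beta+s)}$. This paper shows that, under the assumptions which give the low dimension, no method can guarantee this rate for any $\beta$ or $s$. For positive-definite kernels, the minimax exponent is $\min\{2\beta/(s+4),\,4/(s+4),\,1/2\}$. Allowing indefinite kernels leaves the exponent unchanged if $s\le 4$, and makes it strictly smaller if $s>4$.

## 1 Introduction

A common reason to embed a graph is to predict something about its nodes. Rubin-Delanchy [1] considered latent position models on $\mathbb R^d$ whose kernel satisfies a regularity condition with exponent $\alpha$. He showed that the vectors targeted by spectral embedding lie on a set of Hausdorff dimension at most $s=d/\alpha$, even when their ambient dimension is infinite. The first application proposed is regression. By analogy with results for directly observed covariates [2], Section 5.1 of [1] expresses the hope, for $\alpha=1$, that a $\beta$-smooth response could be predicted with mean square error approaching $n^{-2\beta/(2\beta+s)}$.

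This paper determines how much of that hope can be realised. Over positive-definite kernels, the best possible worst-case error is $n^{-e}$, up to logarithms, where

$$e=\min\left\{\frac{2\beta}{s+4},\ \frac{4}{s+4},\ \frac12\right\}.$$

When $e<1/2$, the logarithmic factor is also found exactly. The same rate holds over all kernels, definite or not, if and only if $s\le4$. Over all kernels, the hoped-for rate is thus missed by a power of $n$ everywhere except at $(s,\beta)=(4,2)$, where it is missed by a logarithmic factor. Some exponents are compared below.

| $(s,\beta)$ | Hoped for | Positive-definite kernels | All kernels |
|---|---|---|---|
| $(1,1)$ | $2/3$ | $2/5$ | $2/5$ |
| $(1,2)$ | $4/5$ | $1/2$ | $1/2$ |
| $(3,1)$ | $2/5$ | $2/7$ | $2/7$ |
| $(4,2)$ | $1/2$ | $1/2$ | $1/2$ |
| $(8,2)$ | $1/3$ | $1/3$ | at most $3/10$ |

The obstruction is that edge probabilities are quadratic in the embedding. A branch of length $a$ may hold only $na^s$ nodes and change their connection probabilities by only $a^2$. A node then has information of order $na^{s+4}$ about which branch it is on, so that positions cannot be resolved below $a\approx n^{-1/(s+4)}$. Positional errors of this size would suggest a mean square error of $a^2$. The less obvious half of the result is that a smooth response can be predicted much more accurately, with error as small as $a^4$.

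Earlier work on infinite-rank kernels gives consistency of vertex classification [3], Wasserstein consistency of the embedding [4], and uniform error bounds under eigengap conditions [5]. Regression has been studied for an unknown curve in finite ambient dimension [6]. The closest work is that of Gjorgjevski and co-authors [7], who attain the classical rate, for $\beta\le1$, in certain regimes of kernels that depend on latent distance. These are all upper bounds, and the present results show that the classical rate does not extend to the kernels of [1].

Several ingredients are borrowed. The first lower bound adapts the planted partition model with many communities, and the device of revealing all positions but one [8, 9]. Union bounds over partitions follow [10]. Local eigenvectors at several scales are used in [11], and localised graph embeddings in [12]. The treatment of indefinite kernels quantifies Lei's observation [4] that an embedding is identified by requiring its positive and negative parts to be uncorrelated.

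Section 2 sets up the problem and two examples. Section 3 gives the lower bounds, and Section 4 a predictor that attains them. Proofs are in the Supplementary Material.

## 2 Definitions and examples

Fix $d\ge1$, $\alpha\in(0,1]$ and $\beta>0$, and write

$$s=d/\alpha,\qquad b=\min(\beta,2).$$

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta$. The number of nodes $n$ is assumed large.

**Definition 1** (Graph regression). Let $f:[0,1]^d\times[0,1]^d\to[0,1]$ have a pointwise expansion $f(z,z')=\sum_j\lambda_ju_j(z)u_j(z')$, with $(u_j)$ orthonormal in $L^2([0,1]^d)$. Put

$$\phi(z)=\big(|\lambda_j|^{1/2}u_j(z)\big)_j,\qquad J=\operatorname{diag}(\operatorname{sgn}\lambda_j),$$

where $\operatorname{sgn}0=1$. Let $Z_1,\dots,Z_n$ be independent and uniform on $[0,1]^d$, and let $X_i=\phi(Z_i)$. One observes a symmetric adjacency matrix with zero diagonal and conditionally independent entries

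$$\mathbf A_{ij}\sim\text{Bernoulli}\{f(Z_i,Z_j)\},\qquad i<j.$$

One also observes $Y_i=g(X_i)+\varepsilon_i$ for $i\le m=\lfloor n/2\rfloor$, with independent standard normal errors $\varepsilon_i$.

**Assumption 1.** In the norm of $\ell^2$, $\|\phi(z)\|\le1$ and $\|\phi(z)-\phi(z')\|\le\|z-z'\|_\infty^\alpha$ for all $z,z'$.

These are the assumptions of [1], for uniform positions and with normalised constants. Indeed, $\sum_j|\lambda_j|=\int\|\phi\|^2$, and $\|\phi(z)-\phi(z')\|^2$ is the sum of the two second differences bounded there. Let $\mathcal K$ be the class of such kernels, and $\mathcal K_+$ the subclass with all $\lambda_j\ge0$.

**Assumption 2.** Let $r=\lceil\beta\rceil-1$. On the unit ball of $\ell^2$, the Fréchet derivatives of $g$ of orders $0,\dots,r$ have operator norm at most one, and the last is $(\beta-r)$-Hölder with constant one.

Let $\mathcal G$ be the class of such functions. It is orthogonally invariant, so the choice of eigenbasis is immaterial.

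**Definition 2** (Risk). The risk of a predictor $\hat Y$ is

$$\frac1{n-m}\sum_{i>m}\mathbb E\{\hat Y_i-g(X_i)\}^2.$$

The minimax risk $R_n(\mathcal K)$ is the infimum over predictors of the supremum of this quantity over $(f,g)\in\mathcal K\times\mathcal G$. Define $R_n(\mathcal K_+)$ in the same way.

Both examples use a fixed nonzero $C^\infty$ function $\psi$, supported in $(0,1)^d$, which integrates to zero and is 1-Lipschitz for $\|\cdot\|_\infty$. Given non-overlapping cubes $z_k+[0,h_k]^d$ in $[0,1]^d$, write $\psi_k(z)=\psi\{(z-z_k)/h_k\}$. Given signs $\sigma_k=\pm1$, write

$$q(x)=\|x\|^{b-2}\sum_k\sigma_kx_k^2,\qquad q(0)=0.$$

**Example 1** (Star). Take finitely or countably many cubes, and amplitudes $0<a_k\le h_k^\alpha/2$. The positive-definite kernel

$$f(z,z')=\tfrac12+\sum_ka_k^2\,\psi_k(z)\psi_k(z')$$

has embedding $\phi=(2^{-1/2},a_1\psi_1,a_2\psi_2,\dots)$, whose image is a union of orthogonal segments through one point. The function $g(x_0,x)=c\,q(x)$ takes the value $c\,\sigma_k|a_k\psi_k(z)|^b$ at $\phi(z)$, for $z$ in cube $k$.

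**Example 2** (Indefinite star). Tile $[0,1]^d$ with $4K$ cubes of side $h$, calling the first $K$ *rows* and the others *columns*. Let $a=h^\alpha/2$ and $\gamma=a^2/\sqrt{3K}$, and let $\mathbf B$ be a $K\times3K$ matrix of signs. With $\Psi=(\psi_k)_k$, set

$$f(z,z')=\tfrac12+\Psi(z)^\top\mathbf M\,\Psi(z'),\qquad \mathbf M=\gamma\begin{pmatrix}0&\mathbf B\\ \mathbf B^\top&0\end{pmatrix}.$$

Up to an orthogonal transformation, $\phi=(2^{-1/2},|\mathbf M|^{1/2}\Psi)$. Suppose $\mathbf B\mathbf B^\top\succeq(3K/16)\mathbf I$, and let

$$g(x_0,x,y)=c\,q\{(\mathbf B\mathbf B^\top/3K)^{-1/4}x\},$$

where $x$ and $y$ hold the row and column coordinates. Then $g\circ\phi$ equals $c\,\sigma_k|a\psi_k|^b$ on row $k$ and vanishes on the columns. In particular, it does not depend on $\mathbf B$.

For small enough $c$, both examples satisfy both assumptions (Lemma 7, Supplementary Material).

## 3 Lower bounds for graph regression

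**Theorem 3.** *For all $d,\alpha,\beta$,*

$$R_n(\mathcal K)\ge R_n(\mathcal K_+)\gtrsim\left(\frac{\log n}{n}\right)^{2b/(s+4)}+n^{-1/2},\qquad R_n(\mathcal K)\gtrsim\left(\frac{\log n}{n^3}\right)^{b/(2s+4)}.$$

The exponent $2b/(s+4)$ is smaller than $2\beta/(2\beta+s)$ whenever $\beta\neq2$. For $\beta=2$, the term $n^{-1/2}$ excludes the hoped-for exponent when $s<4$. The last bound excludes it when $s>4$, since this is exactly when $3b/(2s+4)<2b/(s+4)$.

The last bound reflects a difficulty special to indefinite kernels. In Example 1, a node's branch is indicated by its connections to that same branch. In Example 2, it is indicated by a pattern of connections to many other branches, and the patterns must themselves be learnt from the graph.

A minimax bound allows the difficult kernel to change with $n$. The positive-definite exponents also bind for a single, known model.

**Theorem 4.** *There are pairs $(f,g)\in\mathcal K_+\times\mathcal G$, not depending on $n$, with the following properties.*

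*(a) For the first pair, the image of $\phi$ has Hausdorff dimension one, and every predictor has risk at least $n^{-2b/(s+4)}(\log n)^{-C}$.*

*(b) For the second, $f$ is infinitely differentiable, $g$ is linear, and every predictor has risk at least $n^{-1/2}(\log n)^{-C}$.*

*Both bounds hold even if $\hat Y_i$ may use $f$, $g$ and all $Z_j$, $j\ne i$.*

Since $s$ in (a) can be arbitrarily large, Hausdorff dimension alone guarantees no polynomial rate, even for graphons.

## 4 Optimal prediction

The predictor first finds a model that fits the graph, and then regresses on local eigenvectors of that model's embedding.

A *candidate* is a kernel $f'$, from the class under consideration, together with points $Z'_1,\dots,Z'_n\in[0,1]^d$. The truth is one candidate. Let $\mathbf X:\ell^2\to\mathbb R^n$ have rows $X_i$, so that $\mathbf P=\mathbf XJ\mathbf X^\top$ has entries $f(Z_i,Z_j)$. Primes denote the corresponding objects for a candidate. Orthogonal projection onto a subspace $V$ is written $\Pi_V$.

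For $l\ge0$, put $\delta_l=2^{-l\alpha}$ and $K_l=2^{ld}=\delta_l^{-s}$. The dyadic cubes of side $2^{-l}$ divide the nodes into at most $K_l$ cells, either according to the $Z_i$ (*true cells*) or according to the $Z_i'$ (*candidate cells*). Each cell has diameter at most $\delta_l$ in its own embedding. Let $l_*$ be the largest $l$ with $\delta_l^{s+4}\ge(\log n)/n$, and put

$$\eta(K)=\{n(K+\log n)\log n\}^{1/2},\qquad\eta_l=\eta(K_l).$$

Let $\mathcal V_K$ consist of the subspaces of $\mathbb R^n$ spanned by at most $K$ disjointly supported vectors with integer entries in $[-n^3,n^3]$, including the zero subspace. Let $\mathcal Q_K$ consist of the projections onto $(V+V')\cap V'^\perp$, for $V,V'\in\mathcal V_K$. These projections have rank at most $K$. Whatever the value of $K$, both families have at most $e^{Cn\log n}$ members.

**Lemma 5.** *Consider the class $\mathcal K_+$, or the class $\mathcal K$ with $s\le4$. A candidate can be chosen as a function of $\mathbf A$ so that*

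$$\|\mathbf Q\mathbf X\|_F^2\le5\|\mathbf Q\mathbf X'\|_F^2+\Lambda\,\eta(K)\qquad\text{for all }K\le K_{l_*},\ \mathbf Q\in\mathcal Q_K,$$

*where $\Lambda\ge1$ is a random variable with $\mathbb E\Lambda\le C$.*

The predictor has three steps.

1. Relabel the nodes by a uniformly random permutation, and choose the candidate of Lemma 5.
2. For each candidate cell $S$ at each level $l\le l_*$, take the eigenvectors of $(\langle X_i',X_j'\rangle)_{i,j\in S}$ whose eigenvalues exceed $\eta_l/K_l$, extended by zero outside $S$. Let $F_{l,S}$ be the span of these and the indicator of $S$. Let $F=\sum_{l,S}F_{l,S}$.
3. Put $\tilde Y_i=(n/m)Y_i$ where a response is observed, and $\tilde Y_i=0$ elsewhere. Return $\hat Y=\Pi_F\tilde Y$.

It does not use $\beta$, and needs no eigengap condition.

**Theorem 6.** *Consider the class $\mathcal K_+$, or the class $\mathcal K$ with $s\le4$. Uniformly over that class and over $g\in\mathcal G$, the risk of this predictor is at most*

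$$C\left(\frac{\log n}{n}\right)^{2b/(s+4)}\ \text{ if }b<1+\frac s4,\qquad\qquad C\,\frac{(\log n)^3}{\sqrt n}\ \text{ otherwise}.$$

With Theorem 3, this determines the minimax risk up to a constant in the first case, and up to logarithms in the second.

## 5 Conclusion

The assumptions of [1] do allow regression at a polynomial rate with infinite ambient dimension, but the rate is generally slower than their analogy with observed covariates suggests. The difficult kernels fold latent space into many branches, which those assumptions permit. Kernels that are prevented from folding may allow faster rates, as in [7].

The exact exponent for indefinite kernels with $s>4$ is not determined here: only its strict separation from the positive-definite exponent is proved. The graphs considered are dense, and the choice of candidate is an exhaustive search. Whether the rates of Theorem 6 can be reached in polynomial time, in particular by ordinary spectral embedding followed by regression, is left open.

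## References

[1] P. Rubin-Delanchy. Manifold structure in graph embeddings. arXiv:2006.05168, 2020.

[2] R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR* 21, 2020.

[3] M. Tang, D. Sussman and C. Priebe. Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41, 2013.

[4] J. Lei. Network representation using graph root distributions. *Ann. Statist.* 49, 2021.

[5] M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.

[6] A. Acharyya, J. Agterberg, M. Trosset, Y. Park and C. Priebe. Semisupervised regression in latent structure networks on unknown manifolds. *Appl. Netw. Sci.* 8, 2023.

[7] M. Gjorgjevski, N. Keriven, S. Barthelmé and Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987, 2024.

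[8] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR* 17, 2016.

[9] A. Zhang and H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2016.

[10] C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.

[11] W. Allard, G. Chen and M. Maggioni. Multi-scale geometric methods for data sets II: geometric multi-resolution analysis. *Appl. Comput. Harmon. Anal.* 32, 2012.

[12] H. Sansford, N. Whiteley and P. Rubin-Delanchy. Uncovering locally low-dimensional structure in networks by locally optimal spectral embedding. arXiv:2603.11965, 2026.

[13] Z. Bai and Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[14] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

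[15] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

[16] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Supplementary material for "Limits of manifold structure in graph regression"

**Lemma 7.** *For small enough $c$, Examples 1 and 2 satisfy Assumptions 1 and 2.*

*Proof.* The $\psi_k$ are orthogonal to each other and to constants, and in Example 2 they have equal norms. This gives the stated embeddings, after diagonalising $\mathbf M$ in the second case.

In both cases $\phi=(2^{-1/2},\sum_k\psi_kp_k)$, for vectors with $\|p_k\|\le h_k^\alpha/2$. In Example 2 this follows from

$$\|p_k\|^2=|\mathbf M|_{kk}\le\{(\mathbf M^2)_{kk}\}^{1/2}\le a^2.$$

Since $|\psi|\le1/2$, we have $\|\phi\|\le1$ and $|f-1/2|\le1/16$. Moreover,

$$|\psi_k(z)-\psi_k(z')|\le\min(1,\|z-z'\|_\infty/h_k)\le(\|z-z'\|_\infty/h_k)^\alpha,$$

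and the left side is nonzero for at most two $k$. Assumption 1 follows.

If $b=2$, then $q$ is a quadratic form of norm one. If $b<2$, its derivatives away from zero satisfy $\|D^jq(x)\|\le C\|x\|^{b-j}$ for $j=0,1,2$. Hence $q$ is $b$-Hölder when $b\le1$, and $Dq$ is $(b-1)$-Hölder when $b>1$. To compare values at $x$ and $y$, use the mean value inequality if $\|x-y\|\le\|x\|/2$, and bound the two values separately otherwise. In Example 2, $q$ is composed with a linear map of norm at most 2. Assumption 2 follows for small $c$. ∎

### Proof of Theorem 3

*Reduction to testing.* Mark an even number $K$ of cubes of side $h$, with $\sigma_k=1$ on exactly half of them. Suppose that on these cubes

$$g\{\phi(z_k+ht)\}=\sigma_k\Delta(t),\qquad t\in[0,1]^d.$$

Fix $i>m$. Condition on $Z_i$ lying in a marked cube, an event of probability $Kh^d$, and on its relative position $t$. The index $k$ of its cube is then uniform.

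Reveal $t$, the function $g\circ\phi$, and all $Z_j$, $j\ne i$. The responses now carry no further information. Let $P_k$ be the law of $\mathbf A$ and these positions given $k$, and let $P_\pm$ be the average of $P_k$ over $\sigma_k=\pm1$. Integrating $(y-\Delta)^2+(y+\Delta)^2\ge2\Delta^2$ against $\min(dP_+,dP_-)$ shows that

$$\text{risk}\ \ge\ \tfrac12Kh^d\int\Delta(t)^2\,dt,\qquad\text{provided }\operatorname{TV}(P_+,P_-)\le\tfrac12\text{ for all }t.\tag{1}$$

Let $P_0$ be the law obtained by replacing the edges at node $i$ with independent fair coins. Write $L_k=dP_k/dP_0$ and $\xi_j=2\mathbf A_{ij}-1$.

*Positive-definite kernels.* In Example 1, suppose the marked cubes have common amplitude $a$. Then

$$L_k=\prod_{j\neq i}\{1+2a^2\psi(t)\psi_k(Z_j)\xi_j\}.$$

It follows that $\mathbb E_0L_kL_{k'}=1$ for $k\ne k'$, and $\mathbb E_0L_k^2\le\exp(4na^4h^d)$. Hence

$$\chi^2(P_\pm\|P_0)\le\frac2K\{\exp(4na^4h^d)-1\}.$$

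As $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, the proviso in (1) holds whenever

$$4na^4h^d\le\log(1+K/8).\tag{2}$$

First tile $[0,1]^d$ with $K=h^{-d}$ marked cubes, take $a=h^\alpha/2$, and choose the largest dyadic $h\le1/2$ satisfying (2). Then $a^{s+4}\asymp(\log n)/n$ and $\Delta=c|a\psi|^b$, so (1) gives the first term.

Next take $h=1/2$, $K=2^d$ and $a=cn^{-1/4}$, with $c$ small enough for (2). Use the linear function $g=c\sum_k\sigma_kx_k\in\mathcal G$. Then $\Delta=ca\psi$, and (1) gives the second term.

*Indefinite kernels.* In Example 2, mark the rows, and choose the largest dyadic $h\le1/8$ with

$$a^8n^3/K^4\le\tfrac12\log K.\tag{3}$$

Then $a^{4s+8}\asymp(\log n)/n^3$ and $K\lesssim n^{3/4}$.

Draw the entries of $\mathbf B$ as independent fair signs. By [13], the least eigenvalue of $\mathbf B\mathbf B^\top/3K$ converges in probability to $(1-3^{-1/2})^2>1/16$. Conditioning on the requirement of Example 2 therefore changes $P_\pm$ by $o(1)$ in total variation. The minimax risk is at least the average risk under the conditioned prior, and $g\circ\phi$ reveals nothing about $\mathbf B$. By (1), it suffices to show that $\operatorname{TV}(P_+,P_-)\to0$, uniformly in $t$, under the unconditioned prior.

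By Chernoff's bound, with probability $1-o(1)$ every cube contains at most $\nu=n/(2K)$ of the $Z_j$, $j\ne i$. Condition on such positions. Let $\mathbf A^-$ be the graph without node $i$. Then

$$L_k=\mathbb E\Big[\prod_{l}\prod_{j\text{ in column }l}\{1+2\gamma\mathbf B_{kl}\psi(t)\psi_l(Z_j)\xi_j\}\ \Big|\ \mathbf A^-\Big],$$

where the expectation is over $\mathbf B$, with $\xi$ held fixed. Let $\mathbf B,\mathbf B'$ be conditionally independent draws given $\mathbf A^-$. Averaging over $\xi$ and using $1+x\le e^x$ gives

$$\mathbb E_0L_kL_{k'}\le\mathbb E\prod_l\exp(w_l\mathbf B_{kl}\mathbf B'_{k'l}),$$

where the $w_l$ depend only on the positions, and $0\le w_l\le w:=4\gamma^2\nu$.

The pairs $(\mathbf B_{kl},\mathbf B'_{kl})$ are independent across $(k,l)$, since each sign governs its own block of edges. Thus $\rho_l:=\mathbb E\,\mathbf B_{kl}\mathbf B'_{k'l}$ vanishes if $k\ne k'$. If $k=k'$, let $p_\pm$ be the mass functions of block $(k,l)$ given $\mathbf B_{kl}=\pm1$. Then

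$$\rho_l=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le8\gamma^2\nu^2.$$

The last step uses subadditivity of squared Hellinger distance over at most $\nu^2$ edges, each contributing at most $8\gamma^2$.

The factor for column $l$ has expectation $\cosh w_l+\rho_l\sinh w_l\le\exp(w^2/2+\rho_lw)$. Multiplying over the $3K$ columns gives

$$\mathbb E_0L_kL_{k'}\le\exp\left\{\frac{2a^8n^2}{3K^3}+\mathbb 1_{k=k'}\frac{4a^8n^3}{3K^4}\right\}.$$

By (3), the first term in braces is at most $K(\log K)/n\to0$, and the second is at most $\frac23\log K$. Therefore $1+\chi^2(P_\pm\|P_0)\le e^{o(1)}(1+2K^{-1/3})\to1$. Now (1) gives a risk of at least $ca^{2b}$, as required. ∎

### Proof of Theorem 4

Place non-overlapping cubes $\Omega_l$ of side $l^{-2}/2$, $l\ge1$, along the diagonal of $[0,1]^d$. Each is subdivided into equal cubes of side $h_l$, with amplitude $a_l$ and balanced signs. All the resulting cubes are used together in Example 1.

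For (a), take $h_l=2^{-l-1}l^{-2}$, $a_l=h_l^\alpha/2$ and $g=cq$. The image of $\phi$ is a countable union of segments, so it has Hausdorff dimension one.

For (b), take $h_l=l^{-2}/4$, $a_l=2^{-l}h_l$ and

$$g=c\sum_ll^{-1}\sum_{k\text{ in }\Omega_l}\sigma_kx_k.$$

This is a bounded linear functional, which belongs to $\mathcal G$ for small $c$. The kernel is $C^\infty$ because $\sum_la_l^2h_l^{-j}<\infty$ for every $j$.

In either case, mark the cubes in $\Omega_l$ for the least $l$ with $4na_l^4h_l^d\le\log(5/4)$. Then (2) holds, $l\asymp\log n$ and $a_l^4h_l^d\asymp1/n$. In (a), $a_l\asymp n^{-1/(s+4)}$, and (1) gives risk at least $cl^{-2d}a_l^{2b}$. In (b), $a_l\gtrsim n^{-1/4}$, and (1) gives risk at least $cl^{-2d-2}a_l^2$. The testing argument already allows the predictor to know $f$, $g$ and the other positions. ∎

### Proof of Lemma 5

If $\mathcal T$ is a fixed family of at most $e^{Cn\log n}$ matrices with $\|\mathbf T\|_F\le1$, then

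$$\mathbb E\max_{\mathbf T\in\mathcal T}|\langle\mathbf T,\mathbf A-\mathbf P\rangle|\lesssim\sqrt{n\log n}.\tag{4}$$

Indeed, the diagonal contributes at most $\sqrt n$. Given the positions, Hoeffding's inequality shows that the rest exceeds $x$ in modulus with probability at most $2e^{-x^2}$. A union bound gives (4).

In each of the two cases, a nonnegative discrepancy $\mathcal D$ is defined on candidates, and one is chosen whose discrepancy is within 1 of the infimum. If $\mathcal D_0$ is the discrepancy of the truth, the chosen candidate has $\mathcal D\le\mathcal D_0+1$. The choice is measurable because $\mathbf A$ takes finitely many values.

*Positive-definite kernels.* Let

$$\mathcal D=\max_{K\le K_{l_*}}\ \max_{\mathbf Q\in\mathcal Q_K}\frac{|\operatorname{tr}\mathbf Q(\mathbf A-\mathbf P')|}{\eta(K)}.$$

Applying (4) to the matrices $\mathbf Q/\sqrt K$ gives $\mathbb E\mathcal D_0\le C$. Here $\operatorname{tr}\mathbf Q\mathbf P=\|\mathbf Q\mathbf X\|_F^2$, and likewise for the candidate. The lemma follows with $\Lambda=2\mathcal D_0+1$.

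*Indefinite kernels, $s\le4$.* For a Hilbert–Schmidt operator $\mathbf U$ from $\ell^2$ to a Hilbert space, define

$$\kappa(\mathbf U)=\min_{\mathbf O\text{ orthogonal}}\|\mathbf UJ-\mathbf O\mathbf U\|_F.$$

For a candidate, $J'$ replaces $J$. Expanding the square shows that the minimum is attained at $\mathbf O=\operatorname{sgn}(\mathbf UJ\mathbf U^\top)$, and that

$$\kappa(\mathbf U)^2=2\|\mathbf U\|_F^2-2\operatorname{tr}|\mathbf UJ\mathbf U^\top|.$$

By polar decomposition, $\kappa$ depends only on $\mathbf U^\top\mathbf U$, and vanishes if this commutes with $J$. From its definition, $\kappa$ is 2-Lipschitz for $\|\cdot\|_F$.

Now let $K\le K_{l_*}$, noting that $K_{l_*}\le\sqrt n$ when $s\le4$. Let $l(K)$ be the least $l$ with $K_l\ge n/K$. Again using $s\le4$,

$$n\delta_{l(K)}^2\le n(K/n)^{2/s}\le\sqrt{Kn}\le\eta(K).\tag{5}$$

Let $\mathcal W_K$ consist of the subspaces $W=\operatorname{range}(\mathbf Q)+V+V'$, with $\mathbf Q\in\mathcal Q_K$ and $V,V'\in\mathcal V_{K_{l(K)}}$. There are at most $e^{Cn\log n}$ of these, and each satisfies

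$$K\dim W\le K^2+2^{d+1}n\le Cn.$$

Writing $\|\cdot\|_{(K)}$ for the sum of the $K$ largest singular values, define

$$\mathcal D=\frac{\kappa(\mathbf X')^2}{\eta(1)}+\max_{K\le K_{l_*}}\ \max_{W\in\mathcal W_K}\frac{\|\Pi_W(\mathbf A-\mathbf P')\Pi_W\|_{(K)}}{\eta(K)}.$$

*The truth has bounded expected discrepancy.* The matrices on $W$ of rank at most $K$ and unit Frobenius norm have a $1/4$-net $\mathcal N$ of size at most $36^{(2\dim W+1)K}\le e^{Cn}$ [14, Lemma 3.1]. The error of approximation by this net is a sum of two matrices of rank at most $K$ and norm at most $1/4$. The supremum of a linear functional is therefore at most twice its maximum over $\mathcal N$, and

$$\|\Pi_W(\mathbf A-\mathbf P)\Pi_W\|_{(K)}\le2\sqrt K\max_{\mathbf T\in\mathcal N}|\langle\mathbf T,\mathbf A-\mathbf P\rangle|.$$

By (4), applied to the union of these nets, the second term of $\mathcal D_0$ has bounded expectation.

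For the first term, let $\pi$ be any coupling of the uniform distribution with the empirical distribution of the $Z_i$. Define $\mathbf U_0,\mathbf U_1:\ell^2\to L^2(\pi)$ by

$$(\mathbf U_0v)(z,z')=\langle\phi(z),v\rangle,\qquad(\mathbf U_1v)(z,z')=\langle\phi(z'),v\rangle.$$

Then $\mathbf U_0^\top\mathbf U_0=\operatorname{diag}(|\lambda_j|)$ commutes with $J$, while $\mathbf U_1^\top\mathbf U_1=\mathbf X^\top\mathbf X/n$. Consequently,

$$\kappa(\mathbf X)^2=n\,\kappa(\mathbf U_1)^2\le4n\|\mathbf U_1-\mathbf U_0\|_F^2\le4n\int\|z-z'\|_\infty^{2\alpha}\,d\pi.$$

For a distribution on $[0,1]^d$ and cost $\|z-z'\|^p$ with $p\ge d/2$, the expected optimal transport cost to the empirical distribution is $O(n^{-1/2}\log n)$ [15, Theorem 1]. This applies with $p=2\alpha$, because $s\le4$. Thus $\mathbb E\kappa(\mathbf X)^2\le C\eta(1)$, and $\mathbb E\mathcal D_0\le C$.

*Comparison with the chosen candidate.* Given $\mathbf Q\in\mathcal Q_K$, let $W\in\mathcal W_K$ be spanned by its range and the indicators of the true and candidate cells at level $l(K)$. Put

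$$\mathbf U=\Pi_W\mathbf X,\qquad\mathbf R=\mathbf UJ\mathbf U^\top=\Pi_W\mathbf P\Pi_W,$$

and define $\mathbf U',\mathbf R'$ similarly. Let $\mathbf E=\mathbf R-\mathbf R'$. By (5), both $\|\mathbf X-\mathbf U\|_F^2$ and $\|\mathbf X'-\mathbf U'\|_F^2$ are at most $\eta(K)$. The Lipschitz property of $\kappa$ and the choice of candidate then give

$$\kappa(\mathbf U)^2+\kappa(\mathbf U')^2+\|\mathbf E\|_{(K)}\le C(1+\mathcal D_0)\,\eta(K).\tag{6}$$

With $\mathbf O=\operatorname{sgn}\mathbf R$, we have $|\mathbf R|-\mathbf U\mathbf U^\top=(\mathbf O\mathbf UJ-\mathbf U)\mathbf U^\top$, and the first factor has Frobenius norm $\kappa(\mathbf U)$. Since $\mathbf Q\mathbf U=\mathbf Q\mathbf X$,

$$\Big|\operatorname{tr}(\mathbf Q|\mathbf R|)-\|\mathbf Q\mathbf X\|_F^2\Big|\le\kappa(\mathbf U)\|\mathbf Q\mathbf X\|_F\le\tfrac12\kappa(\mathbf U)^2+\tfrac12\|\mathbf Q\mathbf X\|_F^2.\tag{7}$$

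The same holds with primes.

Next, $\mathbf R^2\preceq2(\mathbf R'^2+\mathbf E^2)$. Operator monotonicity of the square root gives $|\mathbf R|\preceq\sqrt2\,(\mathbf R'^2+\mathbf E^2)^{1/2}$. For positive semidefinite $\mathbf S,\mathbf T$, every unitarily invariant norm of $\mathbf S^{1/2}-\mathbf T^{1/2}$ is at most that of $|\mathbf S-\mathbf T|^{1/2}$ [16, Theorem X.1.3]. Apply this to $\|\cdot\|_{(K)}$, with $\mathbf S=\mathbf R'^2+\mathbf E^2$ and $\mathbf T=\mathbf R'^2$. Since $\mathbf Q$ has rank at most $K$,

$$\operatorname{tr}(\mathbf Q|\mathbf R|)\le\sqrt2\operatorname{tr}(\mathbf Q|\mathbf R'|)+\sqrt2\,\|\mathbf E\|_{(K)}.$$

Together with both versions of (7), this yields

$$\|\mathbf Q\mathbf X\|_F^2\le3\sqrt2\,\|\mathbf Q\mathbf X'\|_F^2+\kappa(\mathbf U)^2+\sqrt2\,\kappa(\mathbf U')^2+2\sqrt2\,\|\mathbf E\|_{(K)}.$$

By (6), the lemma holds with $\Lambda=C(1+\mathcal D_0)$. ∎

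### Proof of Theorem 6

Write $\mathbf g=(g(X_i))_{i\le n}$ and

$$\Gamma=\Big(\sum_{l=0}^{l_*}\delta_l^{\,b-1}\eta_l^{1/2}\Big)^2\ \ge\ \sum_{l=0}^{l_*}\delta_l^{\,2b-2}\eta_l.$$

It will be shown that $\operatorname{dist}(\mathbf g,F)^2\le C\Lambda\Gamma$ and $\dim F\le3\Gamma$.

*Step 1: candidate cells are small in the true embedding, apart from a few nodes.* Fix $1\le l\le l_*$. Take a maximal collection of disjoint pairs $\{i,j\}$, each lying within a candidate cell and satisfying $\|X_i-X_j\|>6\delta_l$. Let $N_l$ be their union, and $\Pi$ the projection onto the coordinates in $N_l$.

Let $V$ and $V'$ be spanned by the indicators of the intersections of $N_l$ with the true and candidate cells, respectively. Then $\mathbf Q=\Pi_{V+V'}-\Pi_{V'}$ belongs to $\mathcal Q_{K_l}$. The cell diameters give

$$\|(\Pi-\Pi_{V+V'})\mathbf X\|_F^2\le\|(\Pi-\Pi_V)\mathbf X\|_F^2\le|N_l|\delta_l^2,$$

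$$\|\mathbf Q\mathbf X'\|_F^2\le\|(\Pi-\Pi_{V'})\mathbf X'\|_F^2\le|N_l|\delta_l^2.$$

By Pythagoras and Lemma 5,

$$\|(\Pi-\Pi_{V'})\mathbf X\|_F^2\le6|N_l|\delta_l^2+\Lambda\eta_l.$$

Each of the $|N_l|/2$ pairs contributes at least $\|X_i-X_j\|^2/2\ge18\delta_l^2$ to the left side. Hence

$$|N_l|\le\Lambda\eta_l/\delta_l^2.\tag{8}$$

By maximality, nodes outside $N_l$ that share a candidate cell are within $6\delta_l$ of each other.

*Step 2: a chain of centres.* Define points $c_l(i)\in\{X_1,\dots,X_n\}$, constant on each level-$l$ candidate cell, starting from $c_0(i)=X_1$. For a cell $S$ at level $l\ge1$, pick $j\in S\setminus N_l$ if possible. If $j$ exists and $X_j$ is within $12\delta_{l-1}$ of the value of $c_{l-1}$ on $S$, set $c_l=X_j$ on $S$. Otherwise set $c_l=c_{l-1}$ on $S$. In all cases,

$$\|c_l(i)-c_{l-1}(i)\|\le12\delta_{l-1}.\tag{9}$$

Let $\tau(i)$ be the first level with $i\in N_l$, or $l_*+1$ if there is none. Then $\|X_i-c_l(i)\|\le6\delta_l$ for all $l<\tau(i)$. This is clear for $l=0$. At each later such level, the picked point is within $6\delta_l$ of $X_i$. By induction it is within $12\delta_{l-1}$ of $c_{l-1}(i)$, and so it is accepted.

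Write $c_*=c_{l_*}$. Summing (9) over the remaining levels gives $\|X_i-c_*(i)\|\le C\delta_{\tau(i)}$. The definition of $l_*$ implies $n\delta_{l_*}^2\le C\eta_{l_*}$. With (8), it follows that

$$\sum_i\|X_i-c_*(i)\|^{2b}\le Cn\delta_{l_*}^{2b}+C\sum_{l=1}^{l_*}|N_l|\delta_l^{2b}\le C\Lambda\Gamma.\tag{10}$$

*Step 3: approximation.* Every vector that is constant on the finest candidate cells belongs to $F$. If $b\le1$, then (10) shows that $(g\{c_*(i)\})_i$ is within squared distance $C\Lambda\Gamma$ of $\mathbf g$, as required.

If $b>1$, the gradient of $g$ is $(b-1)$-Hölder, and Taylor's theorem gives

$$g(X_i)=\Big[g\{c_*(i)\}-\langle\nabla g\{c_*(i)\},c_*(i)\rangle\Big]+\sum_{l=0}^{l_*}\langle v_l(i),X_i\rangle+O(\|X_i-c_*(i)\|^b),$$

where $v_0=\nabla g(c_0)$ and $v_l=\nabla g(c_l)-\nabla g(c_{l-1})$. The bracket defines a vector in $F$, and the remainder is controlled by (10). By (9), $\|v_l(i)\|\le C\delta_l^{b-1}$.

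Fix $l$. On a candidate cell $S$, $v_l$ has a constant value $v_S$. Let $w_S$ be the component of $(\mathbb 1_{i\in S}\langle v_S,X_i\rangle)_i$ orthogonal to $F_{l,S}$. Discard cells with $w_S=0$, and put $u_S=w_S/\|w_S\|$. These unit vectors have disjoint supports, and

$$\|w_S\|=u_S^\top\mathbf Xv_S\le C\delta_l^{b-1}\|\mathbf X^\top u_S\|.$$

Since $u_S$ is orthogonal to the retained eigenvectors, $\|\mathbf X'^\top u_S\|^2\le\eta_l/K_l$.

Round each $n^3u_S$ to the nearest integer vector and normalise. This moves $u_S$ by at most $n^{-5/2}$, and the projection onto the span of the resulting vectors belongs to $\mathcal Q_{K_l}$. As $\mathbf X$ and $\mathbf X'$ have operator norm at most $\sqrt n$, each sum below changes by at most one. Lemma 5 therefore gives

$$\sum_S\|\mathbf X^\top u_S\|^2\le5\sum_S\|\mathbf X'^\top u_S\|^2+\Lambda\eta_l+6\le12\Lambda\eta_l.$$

Thus $(\langle v_l(i),X_i\rangle)_i$ is within distance $C\delta_l^{b-1}(\Lambda\eta_l)^{1/2}$ of $F$. Summing over $l$ gives $\operatorname{dist}(\mathbf g,F)^2\le C\Lambda\Gamma$.

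*Step 4: dimension.* The rows of $\mathbf X'$ in a level-$l$ candidate cell $S$ are within $\delta_l$ of a common vector. By the Eckart–Young theorem, the eigenvalues of their Gram matrix, excluding the largest, sum to at most $|S|\delta_l^2$. Hence

$$\sum_S\dim F_{l,S}\le2K_l+n\delta_l^2K_l/\eta_l\le3\delta_l^2\eta_l,$$

using $\eta_l^2\ge nK_l$ and $K_l\le n\delta_l^4$. Since $b\le2$, summing over $l$ gives $\dim F\le3\Gamma$.

*Step 5: risk.* After the random relabelling, the set of nodes with observed responses is a uniform $m$-subset, independent of the positions and the graph. Given the latter, $F$ is fixed and $\tilde Y$ has mean $\mathbf g$. The indicator vector of the subset has covariance at most $\mathbf I$, and $|g|\le1$, so $\tilde Y$ has covariance at most $C\mathbf I$. Therefore

$$\mathbb E\|\hat Y-\mathbf g\|^2\le\mathbb E\operatorname{dist}(\mathbf g,F)^2+C\,\mathbb E\dim F\le C\Gamma,$$

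and the risk is at most $C\Gamma/n$. Finally,

$$\Gamma^{1/2}\le(n\log n)^{1/4}\sum_{l=0}^{l_*}\Big\{\delta_l^{\,b-1-s/4}+(\log n)^{1/4}\delta_l^{\,b-1}\Big\},\qquad l_*\asymp\log n.$$

If $b<1+s/4$, the first terms grow geometrically, and the sum of the second terms is smaller than the sum of the first by a power of $n$. So

$$\Gamma\lesssim(n\log n)^{1/2}\delta_{l_*}^{\,2b-2-s/2}\asymp n\left(\frac{\log n}{n}\right)^{2b/(s+4)}.$$

Otherwise every summand is at most $2(\log n)^{1/4}$, and $\Gamma\lesssim\sqrt n\,(\log n)^3$. ∎
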